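# Pruning Costs More than Training: An All-or-Nothing Epoch Threshold for Max-Margin Classifiers under Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Lightweight dataset pruning tries to select a training subset for less than the cost of training. We determine the worst-case number of epochs this takes for linear max-margin classifiers. The data are $n$ examples in the unit ball with margin $\gamma$, reshuffled every epoch. A subset is *lossless* if its max-margin classifier labels the entire dataset correctly.

For small $\gamma$, the answer is all-or-nothing. Random deletion losslessly removes a fraction of order $\gamma^2$ without reading the data. With fewer than $c/\gamma$ epochs, no algorithm with $n^{1/3}/\mathrm{poly}(1/\gamma)$ bits of memory improves this fraction by more than a constant factor on worst-case data. With $16/\gamma+4$ epochs, a simple algorithm removes all but $\mathrm{poly}(1/\gamma)\log n$ examples. Finding a correct classifier takes only $O(\gamma^{-2/3})$ epochs, and only 25 on our hard datasets, so pruning is strictly harder than training in this model. We locate the threshold for every margin accuracy and every $\ell_q$ margin with $2\le q<\infty$. At a fixed small margin it grows exponentially in $q$, while the number of training epochs stays bounded.

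## 1. Introduction

Dataset pruning replaces a training set by a subset on which training works equally well. Many successful methods score examples by observing a model trained on the full data (Toneva et al., 2019; He et al., 2024). As Cho et al. (2025) point out, selection can then cost more than the training it was meant to shorten. Their DUAL score uses only the early epochs. For a linear classifier on two separable points, they prove that its windowed version identifies the support vector sooner than prediction uncertainty alone does.

This leaves open the question behind that work: **how many epochs does pruning require, whatever score is used?** Recent benchmarks make the question pressing. Once selection time is counted, Liu & Han (2026) find that random sampling or shortened full-data training beats every selector they test.

We answer it for general separable datasets, for linear classifiers trained to their max-margin limit, and for algorithms whose memory is much smaller than the dataset. The table gives the worst-case bounds. In the last column, the classifier must attain more than $1-\delta$ times the optimal $\ell_q$ margin, $\kappa=\gamma^{-q}\delta^{1-q}$, and factors $2^{O(q)}$ are omitted.

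| | Euclidean margin, zero errors | General |
|---|---|---|
| Fraction removable with no epochs | $\Omega(\gamma^2)$ | $1/\kappa$ |
| Epochs needed to beat that fraction by a large constant factor | $\Omega(1/\gamma)$ | $\kappa^{1/2}$ |
| Epochs sufficient to remove almost everything | $O(1/\gamma)$ | $\kappa^{1/2}$ |
| Epochs sufficient to train | $O(\gamma^{-2/3})$ | $\kappa^{1/(q+1)}$ |

The two middle rows are our main contribution. Below the threshold, no score is substantially better than random deletion, even if it comes from a model that already classifies every example correctly. A constant factor above the threshold, nearly the whole dataset can be discarded.

## 2. Related Works

**Score-based pruning and its limits.** EL2N (Paul et al., 2021), Dyn-Unc (He et al., 2024) and DUAL (Cho et al., 2025) summarize predictions made during training. Sorscher et al. (2022) and Ayed & Hayou (2023) study which scaling laws scores can achieve. Hanneke et al. (2025) study when good subsets exist. Inane et al. (2026) show that identifying a subset of low population risk can require a very large validation set. Our obstruction concerns access to the data: a tiny lossless subset exists, and the training set determines it.

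**Margin coresets.** Greedy constructions add one example per pass (Bădoiu & Clarkson, 2003; Har-Peled et al., 2007), which gives a lossless subset in $O(\gamma^{-2})$ passes. Adding all violated constraints at once goes back to Clarkson (1995). Its streaming analysis gives a number of passes that grows with the dimension (Assadi, Karpov & Zhang, 2019). Our algorithm belongs to this family, and we show that it needs only $O(1/\gamma)$ passes.

**Complexity of training.** The training exponents in the table are not new. Up to logarithms, they arise from ball acceleration (Carmon et al., 2021; Adil et al., 2024). The exponent $2/3$ is also tight for matrix-vector queries (Kornowski & Shamir, 2024; Karmarkar et al., 2026). We prove the training bound so that both tasks are compared in one model. We know of no earlier pass lower bound that separates pruning from training.

**Chains and hidden pointers.** Our hard dataset uses the chain idea from optimization lower bounds (Nesterov, 2004). The chain is concealed in the spirit of pointer chasing (Nisan & Wigderson, 1993; Assadi, Chen & Khanna, 2019). Matching random deletion requires a further ingredient, the clusters of Section 3.3.

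## 3. Main Results

### 3.1. Preliminaries

Fix $q\in[2,\infty)$ and let $p=q/(q-1)$. We identify a labeled example $(x,y)$ with $a=yx$. A dataset $\mathcal D\subset\mathbb R^d$ consists of $n$ distinct examples with $\|a\|_p\le1$. For classifiers, $\|\cdot\|$ denotes the $\ell_q$ norm. The margin of a nonempty set is
$$\gamma(S)=\max_{\|w\|\le1}\min_{a\in S}\langle a,w\rangle,$$
and we assume $\gamma(\mathcal D)\ge\gamma>0$. Training on $S\subseteq\mathcal D$ produces
$$w(S)=\arg\min\{\|w\|:\ \langle a,w\rangle\ge1\text{ for all }a\in S\}.$$
Thus $\|w(S)\|=1/\gamma(S)$, and $w(\emptyset)=0$. For $q=2$, this is the limiting direction of gradient descent on the logistic or exponential loss (Soudry et al., 2018). Other norms correspond to steepest descent (Gunasekar et al., 2018).

For $\delta\in(0,1]$, a classifier $w$ is **$\delta$-accurate** if
$$\min_{a\in\mathcal D}\langle a,w\rangle>(1-\delta)\,\gamma(\mathcal D)\,\|w\|.$$
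A subset $S$ is **$\delta$-lossless** if $w(S)$ is $\delta$-accurate. The case $\delta=1$ means zero errors on $\mathcal D$. We write
$$\kappa=\gamma^{-q}\delta^{1-q},\qquad \Lambda=q\,2^{2q-1}\kappa .$$
The degree of $\mathrm{poly}(\cdot)$ and its constants may depend on $q$.

**Access model.** Each epoch presents $\mathcal D$ in a fresh uniformly random order. An $m$-bit algorithm updates a state in $\{0,1\}^m$ by an arbitrary function of that state, the current example and a random seed. Computation and access to the seed are free.

From its final state and seed, a *trainer* outputs a classifier. A *pruner* instead outputs a rule $R\subseteq\mathbb R^d$ and retains $\mathcal D\setminus R$. The retained subset need not fit in memory.

### 3.2. The All-or-Nothing Threshold

We begin with the baseline. For $q=2$ and $\delta=1$, it is the classical leave-one-out bound (Vapnik, 1998).

**Theorem 3.1 (Random deletion).** *Delete each example independently with probability $r\le1/2$. The remaining set is $\delta$-lossless with probability at least $1-q2^q\kappa r$.*

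The main lower bound says that a short run cannot substantially improve on this.

**Theorem 3.2 (Below the threshold).** *There is an absolute constant $C$ with the following property. Let $\gamma\le10^{-3}$, $\kappa\ge C^q$, $m\ge1$ and $n\ge C\kappa^{15}m^3$. There is a distribution over datasets of size $n$, margin at least $\gamma$ and dimension at most $\mathrm{poly}(1/\gamma,1/\delta)\log^2n$ such that:*

*(a) Every $m$-bit pruner using at most $C^{-q}\sqrt\kappa$ epochs has probability at most $0.02$ of both discarding at least a $C^q/\kappa$ fraction and retaining a $\delta$-lossless subset.*

*(b) A trainer that stores 25 examples finds a $\delta$-accurate classifier for each of these datasets in 25 epochs.*

**Theorem 3.3 (Above the threshold).** *For every dataset of margin at least $\gamma$, Algorithm 1 achieves each of the following with probability at least $0.99$, while storing $\mathrm{poly}(1/\gamma,1/\delta)\log n$ examples and counters.*

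*(a) In at most $4\sqrt\Lambda+4$ epochs, it finds a $\delta$-lossless subset consisting of stored examples.*

*(b) In at most $4\Lambda^{1/(q+1)}+4$ epochs, it finds a $\delta$-accurate classifier.*

Algorithm 1 is given in Appendix A, and the proofs are in Appendices B and C. The hard examples have descriptions of $O(\sqrt\kappa\log n)$ bits. Hence, when $n$ is a sufficiently large polynomial in $1/\gamma$ and $1/\delta$, the upper and lower bounds both apply to them with $m=\lfloor n^{1/4}\rfloor$.

**Remark (Training-dynamics scores).** Consider a probe model of any architecture whose training state and checkpoints fit within this memory. Its DUAL, Dyn-Unc or EL2N score is a function of the example and those checkpoints. Thresholding keeps the examples above an order statistic. Weighted sampling without replacement, including the Beta sampling of Cho et al. (2025), does the same with random keys. The order statistic can be found in $O(1)$ further epochs while storing $n^{1/5}\mathrm{polylog}(n)$ examples (Munro & Paterson, 1980). Theorem 3.2 therefore covers these methods for such probes. It does not cover probes with more parameters than there are examples.

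**Remark (The learner's geometry).** Fix $\delta=1$ and $\gamma\le\min\{10^{-3},C^{-4}\}$. Training takes at most $20/\gamma+4$ epochs for every $q$. Under the memory assumption of Theorem 3.2, pruning even half of the data requires more than $\gamma^{-q/4}$ epochs.

### 3.3. Why Pruning Is Harder than Training

Take $q=2$ and $\delta=1$. Consider a chain of examples $\gamma e_0+(e_{j+1}-e_j)/4$ for $j\ge1$, together with one example that forces a large positive weight on $e_1$.

A classifier that only has to be correct can let this weight fade within a few links. The max-margin classifier must give every retained example the full margin. It therefore passes the weight down the chain and misclassifies the first missing link.

Carrying the weight through $k$ links costs about $k$ in squared norm. Raising the weight on $e_0$ enough to absorb it over those links costs about $1/(k\gamma^2)$. The effect thus persists for about $1/\gamma$ links. If the links are hidden among similar examples, a pruner discovers only a constant number of them per epoch on average.

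A chain alone would still permit random deletion of a fraction of order $\gamma$. We therefore attach about $1/\gamma$ clusters to its end, each with about $1/\gamma$ examples. Deleting one, two or three examples of any cluster causes an error. This lowers the removable fraction to order $\gamma^2$.

## 4. Conclusion

For max-margin linear classifiers under bounded memory, lossless pruning has a worst-case epoch threshold. Below it, pruning is essentially no better than random deletion. Above it, almost every example can be removed. The threshold is polynomially larger than the cost of training, so in this model a lightweight score can be guaranteed to beat random deletion only under assumptions beyond a margin. Our results concern all examples of a given dataset. The corresponding questions for average test error and for overparameterized probes remain open.

## References

- Adil, D., Bullins, B., Jambulapati, A., and Sidford, A. Convex optimization with $p$-norm oracles. arXiv:2410.24158, 2024.
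- Assadi, S., Chen, Y., and Khanna, S. Polynomial pass lower bounds for graph streaming algorithms. *STOC*, 2019.
- Assadi, S., Karpov, N., and Zhang, Q. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.
- Ayed, F. and Hayou, S. Data pruning and neural scaling laws: fundamental limitations of score-based algorithms. *TMLR*, 2023.
- Bădoiu, M. and Clarkson, K. L. Smaller core-sets for balls. *SODA*, 2003.
- Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*, 2021.
- Cho, Y., Shin, B., Kang, C., and Yun, C. Lightweight dataset pruning without full training via example difficulty and prediction uncertainty. *ICML*, 2025.
- Clarkson, J. A. Uniformly convex spaces. *Trans. AMS*, 1936.
- Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
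- DeVore, R. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.
- Gunasekar, S., Lee, J., Soudry, D., and Srebro, N. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.
- Hanneke, S., Moran, S., Shlimovich, A., and Yehudayoff, A. Data selection for ERMs. *COLT*, 2025.
- Har-Peled, S., Roth, D., and Zimak, D. Maximum margin coresets for active and noise tolerant learning. *IJCAI*, 2007.
- He, M., Yang, S., Huang, T., and Zhao, B. Large-scale dataset pruning with dynamic uncertainty. *CVPR Workshops*, 2024.
- Inane, A. M., Haghifam, M., Dziugaite, G. K., and Mitliagkas, I. Towards faithful data selection: statistical limits and scalable algorithms. arXiv:2610.30442, 2026.
- Karmarkar, I., O'Carroll, L., and Sidford, A. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- Kornowski, G. and Shamir, O. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.
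- Littlestone, N. From on-line to batch learning. *COLT*, 1989.
- Liu, Y. and Han, Z. Are coreset selection methods worth their cost? arXiv:2609.22894, 2026.
- Munro, J. I. and Paterson, M. S. Selection and sorting with limited storage. *Theoret. Comput. Sci.*, 1980.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- Paul, M., Ganguli, S., and Dziugaite, G. K. Deep learning on a data diet. *NeurIPS*, 2021.
- Sorscher, B., Geirhos, R., Shekhar, S., Ganguli, S., and Morcos, A. Beyond neural scaling laws. *NeurIPS*, 2022.
- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- Toneva, M., et al. An empirical study of example forgetting during deep neural network learning. *ICLR*, 2019.
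- Vapnik, V. *Statistical Learning Theory*. Wiley, 1998.

## A. Algorithm of the Pruning Method

The algorithm takes an integer $h$ and a tolerance $\tau\in(0,\delta)$. An example $a$ *violates* $w$ if $\langle a,w\rangle<1-\tau$. Set
$$B=\lceil2^{q-1}(\gamma\tau)^{-q}\rceil,\qquad L=\big\lceil2(B+1)\ln\!\big(200h(B+1)(n+1)^B\big)\big\rceil .$$
If $n<2(B+1)$, we store $\mathcal D$ and return it with $w(\mathcal D)$. Otherwise we proceed as follows.

**Algorithm 1.** Start with $S=\emptyset$. For $t=1,\dots,2h$:

1. *Learning epoch.* Divide the epoch into $B+1$ windows of $\lfloor n/(B+1)\rfloor$ examples. Whenever an example violates the current $w(S)$, add it to $S$. After the first window with no addition, ignore the rest of the epoch. Put $S_t=S$ and $w_t=w(S_t)$.
2. *Checking epoch.* Add every violator of $w_t$ to $S$, aborting if there are more than $L$.
3. Let $V_t=1-\min_{a\in\mathcal D}\langle a,w_t\rangle$. If $V_t<\delta$, return $S_t$ and $w_t$.

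If the loop ends, return the average of the $w_t$ with weights proportional to $1/V_t$.

The learning epoch is the familiar conversion from a mistake bound to a generalization bound (see Littlestone, 1989). Its only purpose is to make the violators fit in memory.

## B. Theoretical Results: Upper Bounds

Write $\Phi(S)=\|w(S)\|^q\le\gamma^{-q}$. A classifier $w$ is $\delta$-accurate whenever $\|w\|\le\|w(\mathcal D)\|$ and $\langle a,w\rangle>1-\delta$ for all $a\in\mathcal D$.

We use the inequality of Clarkson (1936), valid in $\ell_q$ for $q\ge2$:
$$\Big\|\frac{u+v}2\Big\|^q+\Big\|\frac{u-v}2\Big\|^q\le\frac{\|u\|^q+\|v\|^q}2. \tag{1}$$

**Lemma B.1.** *Let $S\subseteq S'\subseteq\mathcal D$. If some $a\in S'$ has $\langle a,w(S)\rangle=1-V$ with $V\ge0$, then $\Phi(S')-\Phi(S)\ge2^{1-q}V^q$.*

*Proof.* Hölder's inequality gives $\|w(S')-w(S)\|\ge V$. The midpoint of these two vectors is feasible for $S$, so its norm is at least $\|w(S)\|$. Apply (1). ∎

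Both upper bounds come from the next inequality.

**Lemma B.2.** *Let $S\subseteq\mathcal D$, $\tau\ge0$ and $V_1,\dots,V_T>0$. Suppose $\langle a,w_t\rangle\ge1-V_t$ for all $a\in S$ and all $t$. Suppose also that each $a\in S$ has $\langle a,w_t\rangle<1-\tau$ for at most one $t$. Put $H=\sum_t1/V_t$ and $\bar w=H^{-1}\sum_tw_t/V_t$. Then $\langle a,\bar w\rangle\ge1-\tau-1/H$ on $S$, and*
$$\sum_t\frac{\Phi(S)-\|w_t\|^q}{V_t}\le q\,\Phi(S)(1+\tau H).$$

*Proof.* The exceptional index contributes at most $V_t/(HV_t)=1/H$ to $1-\langle a,\bar w\rangle$. The other indices together contribute at most $\tau$. This proves the first claim. By convexity, the definition of $\Phi$ and Bernoulli's inequality,
$$\frac1H\sum_t\frac{\|w_t\|^q}{V_t}\ \ge\ \|\bar w\|^q\ \ge\ (1-\tau-1/H)_+^q\,\Phi(S)\ \ge\ (1-q\tau-q/H)\,\Phi(S).$$
Multiply by $H$ and rearrange. ∎

### B.1. Proof of Theorem 3.1

Call $a\in S$ *critical* if $V_a:=1-\langle a,w(S\setminus\{a\})\rangle\ge\delta$. Apply Lemma B.2 with $\tau=0$ to the classifiers $w(S\setminus\{a\})$ for critical $a$. With Lemma B.1, this gives
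$$2^{1-q}\sum_{a\text{ critical}}V_a^{q-1}\le q\gamma^{-q}.$$
Hence every $S$ has at most $q2^{q-1}\kappa$ critical examples.

Now let $S$ be the random retained set. If it is not $\delta$-lossless, some $a\notin S$ has $\langle a,w(S\setminus\{a\})\rangle\le1-\delta$. This inequality is independent of whether $a$ is retained. The failure probability is therefore at most
$$\frac r{1-r}\,\mathbb E[\#\text{ critical examples of }S]\le q2^q\kappa r. \qquad ∎$$

### B.2. Proof of Theorem 3.3

**Memory.** By Lemma B.1, the learning epochs make at most $B$ additions in total. Each learning epoch therefore has a window with no addition.

Condition on the history before such an epoch. At most $(n+1)^B$ classifiers can occur during it. If one of them has more than $L$ violators, a fixed window misses all of those violators with probability at most $e^{-L/(2B+2)}$. A union bound over classifiers, windows and rounds shows that the algorithm aborts with probability at most $0.01$. It stores at most $B+2hL$ examples. These examples, and the rounds in which they were added, determine everything else it needs.

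**Progress.** Suppose all $2h$ rounds finish with $V_t\ge\delta$. Put $H=\sum_t1/V_t$ and $G_t=\sum_{i=t}^{2h}V_i^q$.

Each checking epoch adds the worst example, so Lemma B.1 gives $\Phi(\mathcal D)-\Phi(S_t)\ge2^{1-q}G_t$. An example that violates $w_t$ is added and never violates a later classifier. Lemma B.2 thus yields
$$\sum_{t\le h}\frac{G_t}{V_t}\le q2^{q-1}\gamma^{-q}(1+\tau H). \tag{2}$$

To bound the left side from below, observe that
$$\sum_{t\le h}\Big(\frac{V_t}{G_t}\Big)^q=\sum_{t\le h}\frac{G_t-G_{t+1}}{G_t^q}\le\int_{G_{h+1}}^\infty x^{-q}\,dx\le G_{h+1}^{1-q}.$$
By Jensen's inequality for $x\mapsto x^{-1/q}$, the left side of (2) is at least $h^{1+1/q}G_{h+1}^{1-1/q}$. The harmonic mean of $V_{h+1},\dots,V_{2h}$ is at least $h/H$, so $G_{h+1}\ge h(h/H)^q$. Substituting into (2) gives
$$h^{q+1}\le q2^{q-1}\gamma^{-q}H^{q-1}(1+\tau H). \tag{3}$$

**Part (a).** Take $h=\lfloor\sqrt\Lambda\rfloor+1$ and $\tau=\delta/(2h)$. If the loop ended, then $H\le2h/\delta$, and (3) would give $h^2\le\Lambda$. So some round has $V_t<\delta$, and $S_t$ is $\delta$-lossless.

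**Part (b).** Take $h=\lfloor\Lambda^{1/(q+1)}\rfloor+1$ and $\tau=\delta/2$. A classifier returned early is $\delta$-accurate. If the loop ends, then $H>2/\delta$, because otherwise (3) would give $h^{q+1}\le\Lambda$. By Lemma B.2, the returned average has $\langle a,\bar w\rangle>1-\delta$ on $\mathcal D$. Its norm is at most $\|w(\mathcal D)\|$, so it is $\delta$-accurate.

In both cases the algorithm uses at most $4h$ epochs. ∎

## C. Theoretical Results: Lower Bound

We build the dataset in high dimension and identify the deletions that ruin it. We then reduce the dimension and show that a pruner cannot avoid those deletions.

### C.1. The Hard Dataset

Let $k$ be the largest multiple of 100 with $4\cdot104^qk^2\le\kappa$. For large $C$, the assumption $\kappa\ge C^q$ gives $k\ge100$, and hence $k^2\ge\kappa/(16\cdot104^q)$. Set
$$g=\frac k{100},\qquad\gamma_0=2\gamma,\qquad\Delta=13\delta,\qquad\varepsilon=\frac\delta{2k},\qquad M=2000(gn)^2.$$

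We work with basis vectors $e_0,\dots,e_M$ and call the elements of $[M]$ *tags*. For $u\in[M]^g$, let $\varphi(u)=g^{-1/p}\sum_{l=1}^ge_{u_l}$. The *link* with input $u$ and output $v$ is
$$a(u,v)=\gamma_0e_0+\tfrac14\big(\varphi(v)-\varphi(u)\big).$$
Let $\mu$ be its law for independent uniform $u,v\in[M]^g$.

Draw all of the following tags independently and uniformly. The dataset consists of:

- The *anchor* $\gamma_0e_0$.
- The *head* $(1-\Delta)\gamma_0e_0+\varphi(z_0)/4$, whose output is $z_0\in[M]^g$.
- The *chain* $a_j=a(z_{j-1},z_j)$ for $1\le j\le k$, where $z_j\in[M]^g$.
- A collection of $k$ *clusters*. Each has its own tags $\xi_{il}$, indexed by ordered pairs $i\ne l$ in $\{0,\dots,g\}$. It contains an *entry* $a\big(z_k,(\xi_{0l})_{l\ne0}\big)$ and $g$ *members* $a\big((\xi_{li})_{l\ne i},(\xi_{il})_{l\ne i}\big)$, for $1\le i\le g$.
- Independent *decoys* from $\mu$, whose number $N$ brings the size to $n$.

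The head, chain and clusters form the *planted* examples. Their number is $W=1+2k+kg\le k^2$. Each of them except the head has marginal law $\mu$.

At most $2gn$ tags are drawn, so they are all distinct with probability at least $0.999$. We assume distinctness through Section C.3. Every example then has $\|a\|_p\le0.6$ and $\|a\|_1\le g$.

For a classifier $w$, write $s=\gamma_0w_0$. Define the *flow* on a tag by $f(\xi)=g^{-1/p}w_\xi/4$, and on a tuple by summing over its tags. Then
$$\langle a(u,v),w\rangle=s+f(v)-f(u).$$

**Lemma C.1.** $\gamma_0/(1+\varepsilon)\le\gamma(\mathcal D)\le\gamma_0$.

*Proof.* The anchor gives the upper bound. For the lower bound, define $w^\circ$ by $s=1$, with flow $\Delta/g$ on every tag in $z_0,\dots,z_k$ and on every $\xi_{0l}$ and $\xi_{l0}$. All other flows are zero. Every example has inner product 1 with $w^\circ$. Each of these $3k+1$ groups of $g$ tags contributes $(4\Delta)^q$ to $\|w^\circ\|^q$. Hence
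$$(\gamma_0\|w^\circ\|)^q\le1+4k(104\gamma\delta)^q\le1+\delta/k\le(1+\varepsilon)^q.\qquad ∎$$

### C.2. Harmful Deletions

Call $S$ *damaged* if it omits the head, a chain link or an entry, or if it omits exactly one, two or three members of some cluster.

**Lemma C.2.** *Let $S$ be nonempty and damaged, and let $w=w(S)$. Some $a\in\mathcal D$ satisfies*
$$\langle a,w\rangle\le(1-\delta)\gamma(\mathcal D)\|w\|-\delta\gamma_0^2.$$

*Proof.* Lemma C.1 gives $1\ge\gamma(\mathcal D)\|w\|\ge|s|/(1+\varepsilon)$. Thus $s\le1+\varepsilon$, and it suffices to find an example with
$$\langle a,w\rangle\le(1-2\delta)s_+-\delta\gamma_0^2. \tag{4}$$

The KKT conditions provide multipliers $\alpha_a\ge0$, zero outside $S$, such that for every coordinate $i$,
$$\operatorname{sign}(w_i)|w_i|^{q-1}=\sum_a\alpha_a\langle a,e_i\rangle,\qquad\text{and}\qquad\sum_a\alpha_a=\|w\|^q\ge1. \tag{5}$$
In particular, a tag that is not an output of any retained example has nonpositive flow.

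**Case 1: the head is omitted.** Every retained example has coordinate $\gamma_0$ on $e_0$. By (5), $w_0\ge\gamma_0^{1/(q-1)}\ge\gamma_0$, so $s\ge\gamma_0^2$. Also $f(z_0)\le0$. The head has inner product at most $(1-13\delta)s$ with $w$, which proves (4).

In the remaining cases the head is retained. Put $Y_j=\Delta s+j(1-s)$. The head's constraint reads $f(z_0)\ge Y_1$, and each retained link has $f(v)\ge f(u)+1-s$.

**Case 2: a chain link or an entry is omitted.** If $a_j$ is the first omitted chain link, its input flow is at least $Y_j$ and its output flow is at most zero. So $\langle a_j,w\rangle\le s-Y_j$. If the chain is intact, the same argument applies to an omitted entry, with $j=k+1$.

**Case 3: the chain and all entries are retained.** Some cluster omits $\nu\in\{1,2,3\}$ members. In that cluster put
$$F=\sum_{l=1}^gf(\xi_{0l})\ge Y_{k+2},\qquad O=\sum_{l=1}^gf(\xi_{l0}).$$
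The tag $\xi_{l0}$ occurs only as an output of member $l$, so $O\ge0$.

Let member $i$ be omitted. Its multiplier vanishes, so (5) gives $f(\xi_{i0})=0$ and
$$f(\xi_{li})=f(\xi_{l0})=-f(\xi_{il})\qquad(l\ne0,i).$$
Moreover, $f(\xi_{0i})$ equals a number $\beta\ge0$ that depends only on the entry's multiplier. Every omitted member therefore has inner product $s-U$ with $w$, where $U=2O+\beta$.

Now sum the inner products of all $g$ members. The internal tags cancel, so
$$gs+O-F\ge(g-\nu)+\nu(s-U).$$
Consequently $4U\ge\nu U+O\ge Y_{k+2+g-\nu}$.

**Completing Cases 2 and 3.** In both cases there are an index $1\le j\le2k$ and an example $a$ such that $\langle a,w\rangle\le s-Y_j/4$ whenever $Y_j\ge0$. We distinguish three ranges of $s$.

- If $s\ge0$, then $s\le1+\varepsilon$ and $2k\varepsilon=\delta$ give $Y_j\ge12\delta s+(1-s)_+$. Hence $\langle a,w\rangle\le(1-2\delta)s-\delta/4$.
- If $-1/26\le s<0$, then $Y_j\ge1/2$, so $\langle a,w\rangle\le-1/8$.
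- If $s<-1/26$, the anchor has inner product $s<-1/26$.

Each of these bounds implies (4). ∎

### C.3. Reducing the Dimension

We use the polynomial-graph matrices of DeVore (2007).

**Lemma C.3.** *For $\eta\in(0,1)$, there is a linear map $A:\mathbb R^{M+1}\to\mathbb R^d$ with $d=O((5/\eta)^{4q}\log^2M)$ such that $\big|\|Ax\|_p-\|x\|_p\big|\le\eta\|x\|_1$ for all $x$.*

*Proof.* Let $b=\lceil(5/\eta)^q\rceil$ and $t=\lceil\log_2(M+1)\rceil$, and choose a prime $\ell\in[b^2t,2b^2t]$. Assign distinct polynomials of degree less than $t$ over $\mathbb F_\ell$ to the coordinates. Their graphs $\Gamma_i\subset\mathbb F_\ell^2$ have $\ell$ points each, and any two share at most $\ell/b^2$ points. Set $Ae_i=\ell^{-1/p}\mathbf 1_{\Gamma_i}$, so that $d=\ell^2$.

Assume $\|x\|_1=1$. Write $x=x'+x''$, where $x'$ keeps the $b$ coordinates of largest magnitude. Then $\|x''\|_\infty\le1/b$, so $\|x''\|_p\le b^{-1/q}$.

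The vector $y=\ell^{1/p}Ax''$ satisfies $\|y\|_1\le\ell$ and $\|y\|_2^2\le2\ell/b$. Hölder's inequality $\|y\|_p^p\le\|y\|_1^{2-p}\|y\|_2^{2p-2}$ then gives $\|Ax''\|_p\le2b^{-1/q}$.

From each graph used by $x'$, delete the points shared with another such graph. Each loses at most $\ell/b$ points, so $Ax'$ changes by at most $b^{-1/p}$ in norm. The remaining supports are disjoint, so the resulting norm is within $1/b$ of $\|x'\|_p$. The four errors total at most $5b^{-1/q}\le\eta$. ∎

Set $\zeta=\gamma(\delta\gamma^3)^q$ and $\eta=\zeta/g$. The final dataset is $A\mathcal D$, and its examples have $\ell_p$ norm at most 1. Any two distinct possible examples are at $\ell_p$ distance at least $1/(4g)>2\zeta$, so an example can be recovered from its image.

Let $\mathbb B_q$ and $\mathbb B_\infty$ denote unit balls of the appropriate dimension. Lemma C.3 compares support functions, and so gives
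$$A^\top\mathbb B_q\subseteq\mathbb B_q+\eta\mathbb B_\infty,\qquad\mathbb B_q\subseteq A^\top\mathbb B_q+\eta\mathbb B_\infty .$$
Thus each classifier in the unit ball of either space has a *partner* in the unit ball of the other, whose inner products with corresponding examples differ by at most $\zeta$. It follows that $|\gamma(AS)-\gamma(S)|\le\zeta$ for every nonempty $S$. By Lemma C.1, $\gamma(A\mathcal D)\ge\gamma$.

**Lemma C.4.** *If $S$ is damaged, then $AS$ is not $\delta$-lossless for $A\mathcal D$.*

*Proof.* The empty set is not lossless, so assume $S\ne\emptyset$. Let $\hat u$ and $\tilde u$ be the unit max-margin directions of $S$ and $AS$, and let $u$ be a partner of $\tilde u$.

All inner products of $u$ on $S$ are at least $\gamma(S)-2\zeta$. Hence $\|(u+\hat u)/2\|\ge1-\zeta/\gamma$, and (1) gives
$$\|u-\hat u\|\le2(q\zeta/\gamma)^{1/q}\le3\delta\gamma^3.$$
Divide the inequality of Lemma C.2 by $\|w(S)\|\le1/\gamma$. For the example $a$ found there, we obtain
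$$\langle Aa,\tilde u\rangle\le(1-\delta)\gamma(A\mathcal D)-4\delta\gamma^3+3\delta\gamma^3+2\zeta\le(1-\delta)\gamma(A\mathcal D).\qquad ∎$$

### C.4. The Far End of the Chain Stays Hidden

From now on the tags are independent, without conditioning on distinctness. We extend the algorithm arbitrarily to inputs outside its promise, absorb $A$ into its update rule, and fix its seed.

**Lemma C.5.** *Suppose the algorithm runs for $T\le k/10$ epochs and ends in state $\sigma$. Let $Z$ consist of $z_{k/2},\dots,z_k$ and all cluster tags. Then $(\sigma,Z)$ is within total variation distance $0.004$ of a pair $(\sigma',Z)$ in which $\sigma'$ is independent of $Z$.*

*Proof.* We use Pinsker's inequality and two other standard facts.

- If $X_1,X_2,\dots$ are independent, then $\sum_iI(X_i;Y)$ is at most the entropy of $Y$.
- The total variation distance between two sequential processes is at most the sum of the expected distances between their transition laws. The expectations may all be taken under either one of the processes. We call this the *hybrid bound*.

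Set $K=1000k^5$ and $E=2\cdot10^6k^9m$.

**Step 1: fix the schedule.** Generate each shuffle by assigning the examples independently and uniformly to $K$ consecutive blocks, and then shuffling within blocks. The blocks of the planted examples over all epochs form the *schedule*.

Call a schedule *good* if no two planted examples ever share a block, and $a_1,\dots,a_{k/2}$ does not occur as a subsequence of the whole run. The first condition fails with probability at most $TW^2/K\le0.001$. For the second, sum over the numbers $n_t$ of links matched in epoch $t$. It fails with probability at most
$$\sum_{n_1+\dots+n_T=k/2}\ \prod_t\frac1{n_t!}=\frac{T^{k/2}}{(k/2)!}\le(e/5)^{k/2}<0.001.$$
Fix a good schedule. It is independent of all tags.

**Step 2: give each planted example escorts.** Choose $W$ disjoint, uniformly random sets of $E$ decoy indices, one for each planted example. Modify the shuffles so that these *escorts* always go to the block of their planted example. We show that this barely changes the final state, even for fixed data.

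Consider one epoch from a fixed starting state, and force the escorts into their blocks one at a time. At each stage, at least $N/2$ decoys still have independent uniform blocks $X_i$. If $Y$ is the state after the epoch, then $\sum_iI(X_i;Y)\le m$. For every block $c$,
$$\mathrm{KL}\big(\mathrm{Law}(Y\mid X_i=c)\,\|\,\mathrm{Law}(Y)\big)\le K\,I(X_i;Y).$$
Forcing a uniformly chosen new escort therefore changes the law of $Y$ by at most $\sqrt{Km/N}$ in expected total variation.

Apply the hybrid bound over epochs under the original process, whose states are independent of the choice of escorts. The total change is at most
$$TWE\sqrt{Km/N}=O\big(\sqrt{k^{29}m^3/N}\big)\le0.001,$$
since $k\le\sqrt\kappa$, $n\ge C\kappa^{15}m^3$ and $C$ is large. This holds for every fixed dataset, so it also holds jointly with $Z$.

**Step 3: pass to a protocol.** In the modified process, condition on the escort indices and on the values and blocks of all examples that are neither planted nor escorts. Also condition on the orders inside blocks that contain no planted example.

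Assign a player to each planted example. The player holds that example and its $E$ escorts. Once per epoch, it runs the algorithm through its block and announces the resulting state. The transcript has at most $WTm$ bits and determines the final state.

Consider a player with planted example $x$ and a transcript prefix $\pi$. Let $\psi_\pi(x)$ be the expectation, over the escort values, of the product of the probabilities of this player's messages in $\pi$. Escort values are independent across players. Given the planted tags, the probability of $\pi$ is therefore the product of these factors over players. So the speaker's next message $\omega$ has law
$$Q_\pi(\omega\mid x)=\psi_{\pi\omega}(x)/\psi_\pi(x),$$
defined arbitrarily when the denominator is zero. We also define the *blind* law
$$Q_\pi(\omega)=\mathbb E_{x\sim\mu}\psi_{\pi\omega}(x)\,\big/\,\mathbb E_{x\sim\mu}\psi_\pi(x).$$

**Step 4: simulate the protocol without $Z$.** The head is always *active*. The link $a_1$ becomes active at its first turn. For $j\ge2$, the link $a_j$ becomes active at its first turn after $a_{j-1}$ does. Active players stay active, and cluster players never become active.

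In the simulation, active speakers use $Q_\pi(\cdot\mid x)$ and inactive speakers use the blind law. The schedule is good, so $a_{k/2}$ never becomes active. The simulated transcript is therefore independent of $Z$.

Consider the turn of an inactive speaker. Its example shares no tag variable with any player that has been active so far. Under the simulation, that example thus has law $\mu$ and is independent of the current transcript $\pi$.

All earlier turns of this player were also inactive. We can therefore generate $\pi$ and the next message $\omega$ by giving the player an independent dummy $x^*\sim\mu$ and $E$ fresh escorts. Indeed, its blind probabilities along $\pi\omega$ multiply to $\mathbb E_{x\sim\mu}\psi_{\pi\omega}(x)$. These $E+1$ examples are independent and enter symmetrically, so
$$I(x^*;\pi,\omega)\le WTm/E.$$
Replacing $\mu$ by the law of $x^*$ given $\pi$, and applying Pinsker's inequality twice, gives
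$$\mathbb E_\pi\mathbb E_{x\sim\mu}\mathrm{TV}\big(Q_\pi(\cdot\mid x),Q_\pi\big)\le\sqrt{\tfrac12I(x^*;\pi)}+\sqrt{\tfrac12I(x^*;\omega\mid\pi)}\le\sqrt{2WTm/E}.$$

Apply the hybrid bound under the simulation. The joint law of the planted tags and the transcript changes by at most $WT\sqrt{2WTm/E}\le0.001$.

Everything we conditioned on is independent of $Z$, so averaging over it preserves the independence. The errors of Steps 1, 2 and 4 total at most $0.004$. ∎

### C.5. Proof of Theorem 3.2

**Part (a).** First fix a rule $R$ independently of $Z$, and suppose $\rho=\mu(R)\ge2000/k^2$. We claim that, with probability at least $1-e^{-5}$, it damages the dataset through examples determined by $Z$.

If $\rho\ge1/g$, consider the $25g$ links $a_j$ with even $j>k/2$. They are independent with law $\mu$. The rule misses all of them with probability at most $e^{-25}$.

If $\rho<1/g$, let $\nu$ count the discarded members of one cluster, so that $\mathbb E\nu=g\rho<1$. Expand each member's indicator in the orthogonal Hoeffding decomposition over the independent tags. Each tag occurs in at most two members. Hence each nonconstant component of $\nu$ is a sum of at most two terms, and $\operatorname{Var}\nu$ is at most twice the sum of the indicators' variances. This gives $\operatorname{Var}\nu\le2g\rho$ and $\mathbb E\nu^2\le3g\rho$. Therefore
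$$\Pr[1\le\nu\le3]\ge\tfrac14\mathbb E[\nu(4-\nu)]\ge g\rho/4.$$
Members of different clusters use independent tags. The probability that no cluster has $1\le\nu\le3$ is thus at most $e^{-kg\rho/4}\le e^{-5}$. This proves the claim.

For large $C$ we have $C^{-q}\sqrt\kappa\le k/10$, so Lemma C.5 applies to the pruner. Its actual rule satisfies $\mu(R)\ge2000/k^2$ without causing damage with probability at most $e^{-5}+0.004$.

With the seed fixed, there are at most $2^m$ possible rules. By Hoeffding's inequality, each of them discards at most $(\mu(R)+1/\kappa)N$ decoys, except with total probability $2^me^{-2N/\kappa^2}\le0.001$. There are at most $W+1\le n/\kappa$ other examples. Outside that exceptional event, discarding a $C^q/\kappa$ fraction therefore forces
$$\mu(R)\ge(C^q-2)/\kappa\ge2000/k^2.$$

Finally, average over the seed and condition on the tags being distinct. This conditioning defines the hard distribution. By Lemma C.4, the pruner succeeds with probability at most $(e^{-5}+0.005)/0.999<0.02$.

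**Part (b).** In 25 epochs, the trainer finds the head and then $a_1,\dots,a_{24}$, one per epoch. It sets $s=1$ and $f(z_j)=(25-j)\delta/2$ for $0\le j\le24$, spread evenly over the tags. All other flows are zero.

Every example has inner product at least $1-\delta/2$ with this classifier, and its norm is at most $\|w^\circ\|\le(1+\varepsilon)/\gamma_0$. After normalization, Lemma C.1 shows that all inner products are at least
$$\gamma_0(1-\delta/2-\varepsilon)\ge(1-\delta)\gamma(\mathcal D)+\delta\gamma_0/4.$$
Since $\delta\gamma_0/4>2\zeta$, a partner of this normalized classifier is $\delta$-accurate for $A\mathcal D$. ∎
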